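# First Exit Times of Stochastic Gradient Descent on a Finite Heavy-Tailed Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heavy-tailed theory of stochastic gradient descent (SGD) explains the preference for wide minima through a Lévy-driven equation, which leaves a basin in one big jump. On a finite training set the gradient noise is bounded, so for small step-sizes no such jump exists. We determine what happens instead, for SGD with no injected noise and no clipping. For sampling with replacement, we show that the logarithm of the exit time is asymptotically proportional to a width of the basin and does not depend on its height. This holds at all small step-sizes, for state-dependent noise, and for stable, Student, lognormal and stretched-exponential tails alike. The stationary law concentrates on the minima selected by these widths. For $n$ data points with tail index $\alpha$, we prove that the Lévy exit law holds if and only if the step-size satisfies $n\eta^\alpha\to\infty$. Below this threshold, random reshuffling obeys a third law, in which a different width is raised to the power $\alpha/(\alpha-1)$.

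## 1 Introduction

Consider the minimization of a non-convex finite sum $f=\frac1n\sum_{i=1}^n f^{(i)}$ on $\mathbb R^d$ by

$$W^{k+1}=W^k-\frac{\eta}{b}\sum_{i\in\Omega_k}\nabla f^{(i)}(W^k).\tag{1}$$

Under *sampling with replacement*, $\Omega_k$ is a list of $b$ independent uniform indices. Under *random reshuffling*, each epoch runs through a fresh uniform permutation of the data.

Wide minima are believed to generalize well [3], and one would like to know why (1) finds them. Şimşekli, Sagun and Gürbüzbalaban [2] observed heavy tails in the gradient noise and modeled (1) by an equation driven by an $\alpha$-stable Lévy motion. The exit time of that equation depends on the width of a basin and not on its height [4]. Nguyen, Şimşekli, Gürbüzbalaban and Richard [1] asked for which step-sizes a discrete recursion inherits this behavior. They gave a sufficient upper bound on $\eta$ for a recursion that receives fresh Gaussian and stable noise at every step.

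The recursion (1) receives no fresh noise. It reuses the same $n$ gradients, so its noise is bounded however heavy-tailed the data are. Once $\eta$ times the largest gradient is small, the big jump is impossible. The relevant framework is then Freidlin–Wentzell theory [10, 11], in which escape normally depends on height. This raises the question of whether heavy tails give the actual algorithm any preference for wide minima.

We prove that they do, by a different mechanism: SGD escapes by drawing a few extreme data points unusually often. The cost of doing so is proportional to the distance covered and is asymptotically insensitive to the slope (Theorem 1). The resulting preference is exponentially strong. The Lévy model spends a positive fraction of its time in each of two wells, whereas (1) settles in one of them (Theorem 2).

For power tails we also locate the range of validity of the Lévy model (Theorem 3) and find the exit law of random reshuffling (Theorem 4). For $b=1$, tail index $\alpha>1$ and a basin of width $a$, the exit time $\tau$ behaves as follows.

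| Step-size | With replacement | Random reshuffling |
|---|---|---|
| $n^{-1/\alpha}\ll\eta\ll1$ | $\tau\asymp(a/\eta)^\alpha$ | $\tau\asymp(a/\eta)^\alpha$ |
| $n^{-1}\ll\eta\ll n^{-1/\alpha}$ | $\log\tau\asymp\frac{a}{\eta n^{1/\alpha}}\log n$ | $\log\tau\asymp\big(\frac{a}{\eta n^{1/\alpha}}\big)^{\frac{\alpha}{\alpha-1}}\log(n\eta)$ |
| $\eta\ll n^{-1}$ | $\log\tau\asymp\frac{a}{\eta n^{1/\alpha}}\log n$ | $\tau=\infty$ |

We identify the leading constants in every finite entry. The height appears in none of them.

**Notations.** We fix $F\in C^2(\mathbb R^d)$, the population loss, with gradient flow $\phi_t$. The noise fields are $g_i=\nabla F-\nabla f^{(i)}$. The region $E$ is a closed ball or $\mathbb R^d$. For a vector field $g$, let $\|g\|_\infty=\sup_E|g|$ and $\|g\|=\max\{\|g\|_\infty,\operatorname{Lip}_E(g)\}$. We set

$$G_i=\|g_i\|,\qquad M_n=\max_{i\le n}G_i,\qquad \bar g=\frac1n\sum_ig_i,\qquad \psi(t)=e^t-1-t.$$

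Limits are taken as $n\to\infty$, with $d$ fixed. The data, $\eta$ and $b$ may depend on $n$, while the constants $c,C$ do not. The open ball is $B(x,r)$.

## 2 Technical Background

**Fresh heavy-tailed noise.** With independent regularly varying noise, exit times are polynomial in the noise amplitude and asymptotically exponential [4, 8]. The motion between wells converges to a Markov chain that visits narrow wells too [5]. Wang, Oh and Rhee [6] and Wang and Rhee [7] showed that clipping removes the narrow wells, because several jumps are then needed to escape. These are the closest selection results. They use fresh noise with power tails, a clipping threshold, and a bounded number of jumps.

Imkeller, Pavlyukevich and Wetzel [12] studied one-dimensional equations driven by a fixed Lévy process of small amplitude. They found that escape through many jumps can also depend on distance alone. Their mechanism is the closest to ours.

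**Finite datasets.** Pavasovic, Durmus and Şimşekli [9] pointed out that exact heavy tails are not to be expected with finite data. They proved approximate tail bounds for strongly convex losses.

Azizian, Iutzeler, Malick and Mertikopoulos [11] fixed a sub-Gaussian noise law, such as that of one dataset, and let $\eta\to0$. They described the stationary law by a Freidlin–Wentzell energy. In our setting the noise law changes with $n$ and has no exponential moment uniformly in $n$, so their estimates do not apply. We treat the joint limit and show that the energy becomes a width.

**Two classical results.** We use the following facts.

- *Tree theorem* [10, Ch. 6, Lemma 3.1]. The invariant law of an irreducible stochastic matrix $(p_{xy})$ at $z$ is proportional to $\sum\prod_{x\to y}p_{xy}$, where the sum runs over spanning trees directed towards $z$.
- *Hoeffding's comparison* [13, Theorem 4]. A continuous convex function of a sample sum has no larger expectation under sampling without replacement than under sampling with replacement.

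## 3 Assumptions and the Main Results

The first assumption is used for exit times and the second for stationary laws.

**A1.** $E$ is a closed ball, and $D$ is open with $\bar D\subset\operatorname{int}E$. The only critical point of $F$ in $\bar D$ is $\bar w\in D$, and $\phi_t(\bar D)\subset D$ for $t>0$.

Under A1 we take $W^0=\bar w$ and $\tau=\inf\{k:W^k\notin D\}$. The point $\bar w$ is the unique minimizer of $F$ on $\bar D$, and $\phi_t\to\bar w$ uniformly on $\bar D$. Every $x\in\partial D$ is a limit of the points $\phi_{-t}(x)\notin\bar D$.

**A2.** $E=\mathbb R^d$, the gradient $\nabla F$ is Lipschitz, and the critical set $\mathcal C$ of $F$ is finite. For some $m,m'>0$, we have $\langle x,\nabla F(x)\rangle\ge m|x|^2-m'$.

The next three assumptions concern a deterministic sequence of datasets.

**A3.** For some $q\in(1,2]$, $\sup_n\frac1n\sum_iG_i^q<\infty$. Moreover, $\bar g\to0$ locally uniformly on $E$.

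Let $\theta_n$ be the unique positive solution of $\frac1n\sum_i\psi(\theta G_i)=\theta$. For $Y\in\mathbb R^n$, define

$$\Psi_n(Y)=\frac1{n\theta_n}\sum_i\psi(\theta_nY_i),\qquad [Y]_n=\inf\{t>0:\Psi_n(Y/t)\le1\}.$$

We measure the strength of the noise at $x$ in direction $p$ by $h_n(x,p)=[(\langle p,g_i(x)\rangle)_{i\le n}]_n$. The gauge $[\cdot]_n$ is sublinear, and $[Y]_n\le1$ whenever $|Y_i|\le G_i$ for all $i$. Hence $h_n$ is sublinear in $p$, and

$$h_n(x,p)\le|p|,\qquad |h_n(x,p)-h_n(y,p)|\le|p|\,|x-y|.\tag{2}$$

**A4** (heavy tails). $\theta_n\to0$.

**A5** (non-degeneracy). For each compact $K\subset E$ there is $c>0$ such that $h_n(x,p)\ge c|p|$ for all $x\in K$, all $p$ and all large $n$.

Put $|v|_{n,x}=\sup\{\langle p,v\rangle:h_n(x,p)\le1\}$, so that $|v|_{n,x}\ge|v|$. Define

$$Q_n(x,y)=\inf\int_0^T|\dot\varphi+\nabla F(\varphi)|_{n,\varphi}\,dt,\qquad \mathcal W_n=\inf_{y\in\partial D}Q_n(\bar w,y).\tag{3}$$

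The first infimum is over all $T$ and all Lipschitz paths in $E$ from $x$ to $y$. Thus $\mathcal W_n$ is the distance from $\bar w$ to $\partial D$ when motion along the gradient flow is free. We call it the *width* of $D$.

The integrand in (3) is homogeneous of degree one. A time change therefore shows that, for given noise fields, $Q_n$ is unchanged when $\nabla F$ is multiplied by any positive continuous function. In this sense it contains no information about heights.

**Theorem 1.** *Assume A1 and A3–A5. Sample with replacement, with arbitrary batch sizes, and let $\eta M_n\to0$. Then $c\le\mathcal W_n\le C$ for large $n$, and*

$$\frac{\eta}{b\theta_n}\log\tau-\mathcal W_n\to0\ \text{ in probability},\qquad \frac{\eta}{b\theta_n}\log\mathbb E\tau-\mathcal W_n\to0.$$

For $z\in\mathcal C$, let $\mathcal T_n(z)$ be the minimum of $\sum_{x\to y}Q_n(x,y)$ over spanning trees of $\mathcal C$ directed towards $z$.

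**Theorem 2.** *Assume A2–A5. Sample with replacement, with arbitrary batch sizes, and let $\eta M_n\to0$. Stationary laws of (1) exist for large $n$. For any choice $\pi_n$ of them and all small $r>0$, we have $\pi_n(\bigcup_{z\in\mathcal C}B(z,r))\to1$ and*

$$\limsup_{n}\Big|\frac{\eta}{b\theta_n}\log\pi_n(B(z,r))+\mathcal T_n(z)-\min_{\mathcal C}\mathcal T_n\Big|\le Cr,\qquad z\in\mathcal C.$$

*The mass near critical points that are not local minima vanishes. If $F$ has exactly two local minima $w_1,w_2$ and*

$$\liminf_n\,\big(Q_n(w_1,w_2)-Q_n(w_2,w_1)\big)>0,$$

*then $\pi_n\to\delta_{w_1}$ weakly, whatever the values of $F(w_1)$ and $F(w_2)$.*

**Which datasets are covered.** No power law is needed. For i.i.d. data with a finite mean, A4 says exactly that the noise has no exponential moment.

**Proposition 1.** *Let the $g_i$ be independent copies of a centered field $g$, and put $G=\|g\|$. Suppose that:*

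1. *$\mathbb EG^q<\infty$ for some $q>1$, and $\mathbb Ee^{\theta G}=\infty$ for all $\theta>0$.*
2. *For some $a>1$ and all large $t$, $\mathbb P(G>at)\le\frac12\mathbb P(G>t)$.*
3. *For each compact $K\subset E$ there is $c>0$ such that, for $x\in K$, $|p|=1$ and large $t$,*
$$\mathbb P(\langle p,g(x)\rangle\ge cG,\ G>ct)\ge c\,\mathbb P(G>t).$$

*Then A3 and A4 hold almost surely. For each $K$ and $\epsilon>0$, the inequality in A5 holds, with some $c>0$, with probability at least $1-\epsilon$ for each large $n$. Consequently, Theorems 1 and 2 hold in probability over the data when $\eta M_n\to0$ in probability.*

Conditions 1 and 2 hold for stable and Student laws of index above one, for lognormal laws, and for Weibull laws of shape below one.

As an example, take the squared loss for a smooth model $\Phi(w,X)$, with bounded inputs, bounded clean targets and independent symmetric label noise $\xi$ having one of these tails. On a ball $E$ we have $g=\xi\nabla_w\Phi+O(1)$. All three conditions then hold if $\mathbb E[\nabla_w\Phi\nabla_w\Phi^\top]$ is positive definite on $E$.

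**Exit time versus step-size.** We now specialize to power tails.

**A6.** The $g_i$ are i.i.d. and centered in $C^1(E;\mathbb R^d)$, where $E$ is a ball, and $\mathbb P(G>t)\sim(\sigma/t)^\alpha$ with $\alpha>1$. The law of $g/G$ given $G>t$ converges weakly to a law $\mu$ on the unit sphere $S$ of this space. For all $x\in E$ and $p\ne0$, $\mu\{\gamma:\langle p,\gamma(x)\rangle>0\}>0$.

**Proposition 2.** *A6 implies the hypotheses of Proposition 1. Moreover, in probability,*

$$\frac{\theta_nM_n}{\log n}\to1-\frac1\alpha,\qquad \sup_{x\in E,\,|p|=1}\Big|h_n(x,p)-\frac{\max_i\langle p,g_i(x)\rangle}{M_n}\Big|\to0.$$

For $n\eta^\alpha\to0$, Theorem 1 therefore reads

$$\log\tau\sim\Big(1-\frac1\alpha\Big)\frac{b\log n}{\eta}\,\mathcal W_n^{\rm conv}.\tag{4}$$

Here $\mathcal W_n^{\rm conv}$ is the width (3), computed with the gauge whose unit ball at $x$ is the convex hull of $g_1(x),\dots,g_n(x)$.

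Let $\nu$ be the image of $\alpha\sigma^\alpha r^{-\alpha-1}dr\,\mu(d\gamma)$ under $(r,\gamma)\mapsto r\gamma$. The Lévy model predicts the exit rate $\lambda=\nu\{g:\bar w+g(\bar w)\notin D\}\in(0,\infty)$.

**Theorem 3.** *Assume A1, A6 and $\nu\{g:\bar w+g(\bar w)\in\partial D\}=0$. Let $b=1$ and $\eta\to0$. Under either sampling scheme,*

$$\mathbb P(\eta^\alpha\tau>t\mid\text{data})\to e^{-\lambda t}\quad\text{in probability, for all }t>0,$$

*if and only if $n\eta^\alpha\to\infty$.*

So, for the recursion (1), the question of [1] is answered by a *lower* bound on the step-size.

**Exit time versus sampling scheme.** Reshuffling cannot repeat a data point within an epoch, so it must combine many different outliers. Let $\beta=\alpha/(\alpha-1)$. A *control* is a measurable function $\chi:[t_0,t_1]\times S\to[0,\infty)$, with $t_0<t_1$ real. It drives the equation

$$\dot\varphi=-\nabla F(\varphi)+X_t(\varphi),\qquad X_t=\int_S\chi(t,\gamma)\,\gamma\,\mu(d\gamma).\tag{5}$$

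Let $\chi_-(\gamma)$ and $\chi_+(\gamma)$ be the integrals of $\chi(t,\gamma)$ over $t<0$ and over $t\ge0$. Set

$$\|\chi\|_*=\Big(\int_S(\chi_-^\beta+\chi_+^\beta)\,d\mu\Big)^{1/\beta},\qquad \mathcal V=\inf\{\|\chi\|_*:\chi\text{ steers }\bar w\text{ to }\partial D\}.$$

Time zero represents the boundary between two epochs, around which each data point can act twice. Like $\mathcal W_n$, the width $\mathcal V$ is invariant under time changes.

**Theorem 4.** *Assume A1 and A6, and use random reshuffling with $b=1$. Then $0<\mathcal V<\infty$. If $n\eta\to\infty$ and $n\eta^\alpha\to0$, then*

$$\frac{(n\sigma^\alpha\eta^\alpha)^{1/(\alpha-1)}}{\log(n\eta)}\,\log\tau\to\Big(\frac{\mathcal V}{\beta}\Big)^\beta\quad\text{in probability}.$$

*The same limit holds with $\mathbb E[\tau\mid\text{data}]$ in place of $\tau$. If $n\eta\to0$, then almost surely $\tau=\infty$ for all large $n$.*

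The constant in (4) is random, since it depends on the few largest data points. The constant in Theorem 4 depends only on the population.

## 4 Proof Overview

**Sampling with replacement.** We abbreviate $\theta=\theta_n$ and $s=b\theta/\eta$, and assume A3–A5 and $\eta M_n\to0$.

Fix a closed ball $K\subset E$, with $K=E$ in Theorem 1, and restrict all paths to $K$. By (2), it is enough to argue along subsequences on which $h_n\to h$ uniformly on $K\times\{|p|\le1\}$. Define $|v|_x$, $Q$, $\mathcal W$ and $\mathcal T$ from $h$. By A5, $|v|_{n,x}/|v|_x\to1$ uniformly, so $Q_n\to Q$ uniformly. The function $Q$ satisfies the triangle inequality and $Q(x,y)\le C|x-y|$.

In a large deviation estimate, the optimal exponential tilt balances $\Psi_n$ against the slope of $F$. The next lemma shows that $\Psi_n$ passes abruptly from zero to infinity. The balance is therefore reached at the same tilt for every positive slope, which is why heights disappear.

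**Lemma 1.** *Fix $\epsilon\in(0,1)$ and $L<\infty$. Uniformly over $Y$ with $|Y_i|\le LG_i$, we have $\Psi_n(Y)\to0$ if $[Y]_n\le1-\epsilon$, and $\Psi_n(Y)\to\infty$ if $[Y]_n\ge1+\epsilon$.*

We combine this with two standard devices, exponential supermartingales and entropy bounds for a tilted chain [10, 14].

**Lemma 2.** *Let $K'\subset\operatorname{int}K$ be compact, $z\in K$ and $r,\delta>0$. There is a $C^2$ function $U$ near $K'$, independent of $n$, with $|U-Q(z,\cdot)|\le r$ on $K'$. For large $n$ and all $x\in K'$, it satisfies*

$$\mathbb E_xe^{sU(W^1)}\le e^{sU(x)}e^{\delta s\eta}.$$

*The last factor can be dropped when $x$ is at distance at least $r$ from all critical points in $K'$.*

**Lemma 3.** *Let $\varphi:[0,T]\to\operatorname{int}K$ be Lipschitz, $x_n\to\varphi(0)$ and $\delta>0$. Then*

$$\liminf_n\frac1s\log\mathbb P_{x_n}\Big(\max_{k\le T/\eta}|W^k-\varphi(k\eta)|\le\delta\Big)\ge-\int_0^T|\dot\varphi+\nabla F(\varphi)|_\varphi\,dt.$$

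**Reshuffling and the Lévy regime.** Under reshuffling $(W^k)$ is not a Markov chain, so we argue pathwise on windows of $O(1/\eta)$ steps. Here $b=1$, and $I_k$ is the index drawn at step $k$.

We extend all fields, including $\nabla F$, from the ball $E$ to $\mathbb R^d$ by composing them with the projection onto $E$. This changes neither their norms nor $\tau$.

**Lemma 4.** *Let $N\eta\le T$ and $\eta\le\delta\le1$. Let $\varphi$ solve (5) with $\varphi(0)=W^0$. Suppose that $\eta\sum_{k<N}G_{I_k}\le A$, that $\int_0^{N\eta}\|X_t\|dt\le A$, and that*

$$\sup_{t\le N\eta}\Big\|\eta\sum_{k\eta<t}g_{I_k}-\int_0^tX_{t'}\,dt'\Big\|_\infty\le\delta.\tag{6}$$

*Then $\max_{k\le N}|W^k-\varphi(k\eta)|\le C\sqrt\delta$, where $C$ depends only on $T$, $A$ and $\|\nabla F\|$.*

Given $u$ and $\epsilon$, call the index $i$ *small* if $G_i\le\epsilon u$ and *large* otherwise.

**Lemma 5.** *Assume A3, and let $C_0>\limsup\frac1n\sum_iG_i$. Let $u\to\infty$ with $\eta u\le1$. Consider at most $T/\eta$ draws forming independent blocks, each sampled uniformly without replacement from a set that omits $o(n)$ indices.*

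*Given $\delta,A>0$, let $\epsilon$ be small enough in terms of $\delta,A,q,d$. Then, for large $n$, with probability at least $1-u^{-A/(\eta u)}$,*

$$\eta\sum_{k:\,I_k\text{ small}}G_{I_k}\le C_0T+1,\qquad \max_l\Big\|\eta\sum_{k<l:\,I_k\text{ small}}g_{I_k}\Big\|_\infty\le\delta.\tag{7}$$

Blocks of length one give sampling with replacement.

Together, these lemmas show that only large draws matter. In Theorem 3 they are isolated, and the one-big-jump argument of [4] applies. In Theorem 4 each large draw in a window costs a factor of order $1/(n\eta)$, and the control problem counts how many are needed.

## 5 Illustration

**A quadratic well.** As in the synthetic model of [1], take $F(w)=|w|^2/2$ and $D=B(0,a)$. Let the $g_i=Z_i$ be constant fields with independent symmetric $\alpha$-stable coordinates, where $1<\alpha<2$. Then $\mu$ is uniform on the vectors $\pm e_j$, and $\lambda=(\sigma/a)^\alpha$.

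With replacement, the cheapest direction is that of the largest data point. Hence $\mathcal W_n^{\rm conv}=a/M_n$.

Under reshuffling, a displacement $v$ requires $(\chi_-+\chi_+)(\operatorname{sign}(v_j)e_j)\ge2d|v_j|$ for each $j$. Convexity gives $\|\chi\|_*^\beta\ge d^{\beta-1}\sum_j|v_j|^\beta$, and short bursts around time zero approach equality. Since $\beta>2$, the minimum over $|v|=a$ is attained on the diagonals, and $\mathcal V=a\sqrt d$. The optimal route is thus diagonal, although the extreme gradients point along the axes.

**A double well.** Let $d=1$, and let $F$ satisfy A2 with exactly three critical points: minima $w_1<0<w_2$ and a maximum at $0$. Take symmetric i.i.d. constant noise $Z_i$. Omitting $x$ from $h_n$, we have

$$Q_n(w_1,w_2)=|w_1|/h_n(1),\qquad Q_n(w_2,w_1)=w_2/h_n(-1).$$

For lognormal or stretched-exponential tails, $h_n(\pm1)\to1$ in probability (Section 7.5). By Theorem 2, the stationary law concentrates on the minimum farther from the barrier, however shallow its well is.

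For power tails, Proposition 2 shows that $w_2$ is asymptotically selected when $w_2\max_iZ_i>|w_1|\max_i(-Z_i)$. After scaling, the two maxima converge to independent Fréchet variables with the same law. The probability of selecting $w_2$ therefore tends to

$$\frac{w_2^\alpha}{|w_1|^\alpha+w_2^\alpha}.$$

In the Lévy model, this same number is the fraction of time spent near $w_2$ [5]. For SGD, it is the fraction of *datasets* on which almost all the time is spent there.

## 6 Conclusion

Heavy-tailed data make finite-sum SGD rank minima by width, even at step-sizes where big jumps are impossible and the Lévy model fails. The sampling scheme determines which width is relevant.

Our results are for fixed dimension and non-degenerate noise, and they give no rate of convergence. We have not determined the limits on the critical line $n\eta^\alpha\asymp1$. For reshuffling, we have not treated $n\eta\asymp1$ or the stationary law.

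## 7 Appendix

We repeatedly use the bounds $0\le\psi(t)\le\psi(|t|)\le|t|^qe^{|t|}$.

### 7.1 Proof of Theorem 1

The definition of $\theta$ and A3 give $\theta\le C\theta^qe^{\theta M_n}$. Hence $M_n\to\infty$ and $\frac\eta\theta\log\frac1\theta\le C\eta M_n\to0$. In particular $\eta/\theta\to0$. Writing $\log\frac1\eta=\log\frac\theta\eta+\log\frac1\theta$, we obtain

$$s\to\infty,\qquad\log(1/\eta)=o(s).\tag{8}$$

Every step taken from $K$ has length at most $\eta(C+M_n)=o(1)$.

A straight segment shows that $\mathcal W_n\le C$. Along any path in $K$,

$$\tfrac{d}{dt}F(\varphi)\le C|\dot\varphi+\nabla F(\varphi)|.\tag{9}$$

Since $\min_{\partial D}F>F(\bar w)$, this gives $\mathcal W_n\ge c$.

*Lower bound.* Apply Lemma 2 with $K'=\bar D$ and $z=\bar w$. If $|x-\bar w|<r$, then $U(W^1)\le Cr$ for large $n$. Hence $\mathbb E_xe^{sU(W^1)}\le e^{sU(x)}+e^{Crs}$ throughout $D$, and

$$\mathbb Ee^{sU(W^{k\wedge\tau})}\le(k+1)e^{Crs}.$$

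The point $W^\tau$ is within $o(1)$ of $\partial D$, so $U(W^\tau)\ge\mathcal W-2r$. Therefore

$$\mathbb P(\tau\le k)\le(k+1)e^{-s(\mathcal W-Cr)}.$$

*Upper bound.* From any $x\in\bar D$, follow the flow for a fixed time into $B(\bar w,r)$, and then take a segment to $\bar w$. Continue with a fixed path in $\bar D$ that reaches $\partial D$ at cost at most $\mathcal W+r$. End with a short segment to a point outside $\bar D$. The total cost is at most $\mathcal W+Cr$, and the duration is at most some $T$ independent of $x$.

By Lemma 3 and compactness of $\bar D$, for large $n$,

$$\inf_{x\in D}\mathbb P_x(\tau\le T/\eta)\ge e^{-s(\mathcal W+Cr)}.$$

The Markov property gives $\mathbb E\tau\le(T/\eta)e^{s(\mathcal W+Cr)}$. Since $r$ is arbitrary, both assertions follow from these bounds, (8) and Markov's inequality. ∎

### 7.2 Proof of Theorem 2

*Concentration near $\mathcal C$.* We have $\|\bar g\|_\infty\le C$ and $\frac1n\sum_iG_i^2\le CM_n$. Thus $\mathbb E_x|W^1-x|^2\le C\eta^2(|x|^2+M_n)$. For large $n$, A2 then gives

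$$\mathbb E_x|W^1|^2\le(1-m\eta)|x|^2+C\eta.$$

The chain is Feller, so stationary laws exist, and their second moments are uniformly bounded.

Expanding the identity $\mathbb E_{\pi_n}[F(W^1)-F(W^0)]=0$ yields

$$\int|\nabla F|^2d\pi_n\le\int|\bar g|^2d\pi_n+C\eta M_n.$$

The right side tends to zero by tightness and A3. Put $B_z=B(z,r)$ and $\mathcal B=\bigcup_{z\in\mathcal C}B_z$, where $r<1/2$ is small enough to make the balls disjoint. Since $|\nabla F|$ is bounded below outside $\mathcal B$, we get $\pi_n(\mathcal B)\to1$.

*Localization.* Choose $A$ with $Q_n\le A$ on $\mathcal C\times\mathcal C$ for large $n$. The set $\mathcal C$ lies in the ball of radius $R_0=\sqrt{m'/m}$. Outside that ball, $\frac d{dt}|\varphi|\le|\dot\varphi+\nabla F(\varphi)|$.

Let $K'$ and $K$ be the closed balls about the origin of radii $R_0+A+2$ and $R_0+A+3$. A path from $\mathcal C$ to $\partial K'$ costs at least $A+2$. Restricting paths to $K$ therefore does not change $Q_n$ on $\mathcal C\times\mathcal C$, and nearly optimal paths stay in $K'$.

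*Reduction to a finite chain.* By Lemma 3 and compactness, there is $T$ with the following property. For large $n$, all $z\ne z'$ and all $x\in B_z$, the chain visits $B_{z'}$ within $N=\lfloor T/\eta\rfloor$ steps with probability at least $e^{-s(Q(z,z')+Cr)}$. In particular, every $B_z$ has positive mass.

Let $t_1<t_2<\cdots$ be the return times to $\mathcal B$. They are almost surely finite under $\pi_n(\cdot\mid\mathcal B)$, and the first-return kernel preserves this law. Hence the stochastic matrix

$$p_{zz'}=\frac1N\sum_{j=1}^N\mathbb P_{\pi_n}(W^{t_j}\in B_{z'}\mid W^0\in B_z)$$

has invariant law $\pi_n(B_z)/\pi_n(\mathcal B)$. We have just shown that $p_{zz'}\ge N^{-1}e^{-s(Q(z,z')+Cr)}$ for $z\ne z'$.

For the reverse bound, take $U$ from Lemma 2 with $\delta=r/T$. Let $\zeta$ be the exit time from $K'$. The process

$$\exp\big(sU(W^k)-\delta s\eta\,\#\{l<k:W^l\in\mathcal B\}\big),$$

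stopped at $\zeta$, is a supermartingale. Start it in $B_z$, where $U\le Cr$, and stop it at $t_j\wedge\zeta$ with $j\le N$. The subtracted term is then at most $rs$.

On the event $W^{t_j}\in B_{z'}$, the stopped point is either in $B_{z'}$ or within $o(1)$ of $\partial K'$. In both cases $U\ge Q(z,z')-Cr$ there. Thus $p_{zz'}\le e^{-s(Q(z,z')-Cr)}$. The tree theorem and (8) now give the asserted estimate.

*Selection.* Let $z\in\mathcal C$ not be a local minimum. Points arbitrarily close to $z$ flow to critical points of lower loss. Since $\mathcal C$ is finite, $Q(z,z')=0$ for one such critical point $z'$. Iterating, $Q(z,w)=0$ for some local minimum $w$.

Local minima are strict, so by (9) every edge leaving $w$ has positive cost. In an optimal tree directed towards $z$, replace the edge leaving $w$ by the edge $z\to w$. This proves $\mathcal T(w)<\mathcal T(z)$, so the mass near $z$ vanishes.

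Now suppose there are two minima. A tree directed towards $w_1$ contains a path from $w_2$ to $w_1$, and all other critical points can be attached to a minimum at zero cost. Hence $\mathcal T(w_1)=Q(w_2,w_1)$, and likewise $\mathcal T(w_2)=Q(w_1,w_2)$. The last assertion follows. ∎

### 7.3 Proof of Theorem 3

By the law of large numbers, A3 holds almost surely with any $q\in(1,2]$ below $\alpha$. We take $C_0=\mathbb EG+1$.

Fix $t>0$ and a small $\rho>0$. Put $D_\rho=\{x\in D:\operatorname{dist}(x,\partial D)\ge\rho\}$, which contains $B(\bar w,\rho)$. Choose $T$ such that the flow maps $\bar D$ into $B(\bar w,\rho/2)$ at all times after $T/2$. The forward orbit of $D_\rho$ is at positive distance from $\partial D$. Applying Lemma 4 with $X=0$ to successive stretches, we find $\delta>0$ with the following property.

**(R)** Consider a run of consecutive draws starting from a point of $D_\rho$. Suppose that every stretch of at most $2T/\eta$ of these draws satisfies $\eta\sum G_{I_k}\le2C_0T+1$ and $\|\eta\sum g_{I_k}\|_\infty\le\delta$. Then the iterates stay in $D$. If the run has at least $T/\eta$ draws, it ends in $B(\bar w,\rho)$.

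Apply Lemma 5 with $u=1/\eta$ and $A=\alpha+1$, and take a union bound over the starting times. With probability tending to one, (R) applies to every run of small draws before step $t\eta^{-\alpha}$.

*Necessity.* Suppose that $n\eta^\alpha$ is bounded along a subsequence. With probability bounded away from zero, all data points are then small. For such data, $\mathbb P(\tau>t\eta^{-\alpha}\mid\text{data})\to1$, so the Lévy law fails.

*Sufficiency.* Let $n\eta^\alpha\to\infty$, and define

$$\mathcal A=\{g:\bar w+g(\bar w)\notin D\},\qquad \mathcal A_\rho=\{g:\operatorname{dist}(\bar w+g(\bar w),\partial D)\le3\rho(1+\|g\|)\}.$$

Both sets are bounded away from zero, and $\nu(\mathcal A_\rho)\to0$ as $\rho\to0$. Take $\epsilon$ so small that $\eta g_i\in\mathcal A$ implies that $i$ is large. By A6 and binomial concentration, the following hold in probability:

- The fraction of indices with $\eta g_i\in\mathcal A$ is $(\lambda+o(1))\eta^\alpha$.
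- The fraction with $\eta g_i\in\mathcal A_\rho$ is at most $(\nu(\mathcal A_\rho)+o(1))\eta^\alpha$.
- The fraction of large indices is $O(\eta^\alpha)$.

Let $\tau'$ be the first $k$ with $\eta g_{I_k}\in\mathcal A$. Since $t\eta^{-\alpha}=o(n)$, both schemes give $\mathbb P(\tau'>t\eta^{-\alpha}\mid\text{data})\to e^{-\lambda t}$.

Before step $t\eta^{-\alpha}$, a draw in $\mathcal A_\rho$ occurs with probability at most $t\nu(\mathcal A_\rho)+o(1)$. The probability that a large draw occurs within $2T/\eta$ steps of the start, or of another large draw, is $O(\eta^{\alpha-1})$.

Exclude these events. By induction using (R), every large draw $i$ before exit is applied at a point of $B(\bar w,\rho)$. It lands within $\rho(1+\eta G_i)+o(1)$ of $\bar w+\eta g_i(\bar w)$. It therefore exits if $\eta g_i\in\mathcal A$, and lands in $D_\rho$ otherwise. Thus $\tau=\tau'+1$ up to the horizon. Let $\rho\to0$. ∎

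### 7.4 Proof of Theorem 4

Suppose first that $n\eta\to0$. In a stretch of at most $2T/\eta$ draws, the complete epochs contribute at most $2T\|\bar g\|_\infty$ to $\|\eta\sum g_{I_k}\|_\infty$ and at most $2C_0T$ to $\eta\sum G_{I_k}$. The incomplete epochs contribute at most $2C_0n\eta$ to each. Hence (R) applies to the whole trajectory, and $\tau=\infty$.

For the main assertion, set

$$u=(n\sigma^\alpha\eta)^{1/(\alpha-1)},\qquad \kappa=\frac1{\eta u}=n(\sigma/u)^\alpha,\qquad s=\kappa\log(n\eta),\qquad y_*=(\mathcal V/\beta)^\beta.$$

Then $u,\kappa\to\infty$, $\log(n\eta)\sim(\alpha-1)\log u$ and $\log n=o(s)$. We must show that $s^{-1}\log\tau\to y_*$.

**Step 1: the data.** For each $\delta\in\{1,\frac12,\frac13,\dots\}$, fix a finite partition of $S$ into $\mu$-continuity sets $S_0,\dots,S_J$, with measures $\mu_j$. We require that $\mu_0\le\delta$, and that the other cells have positive measure and diameter at most $\delta$. This is possible because $S$ is a Polish space.

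Say that $i$ has *type* $j$ if $g_i/G_i\in S_j$, and call $\eta G_i$ its *mass*. For each $r>0$, binomial concentration gives

$$\kappa^{-1}\#\{i\text{ of type }j:G_i>ru\}\to\mu_jr^{-\alpha}\quad\text{in probability}.$$

The expected total mass of the points with $G_i>Ru$ tends to $\beta R^{1-\alpha}$, which is small for large $R$. We can therefore integrate the last limit. The total mass of the $\lfloor y\kappa\rfloor$ largest points of type $j$ converges in probability to

$$\beta\mu_j^{1/\alpha}y^{1/\beta}.\tag{10}$$

By monotonicity, the convergence is locally uniform in $y\ge0$.

Passing to subsequences, we may fix data for which all these limits hold, together with A3 and $\eta M_n\to0$. Probabilities now refer to the shuffles only.

**Step 2: the control problem.** By A6 and compactness, $\int\langle p,\gamma(x)\rangle_+^2\,d\mu\ge c|p|^2$ on $E$. Given $x$ and $v$, let $p$ be the minimizer of least norm of

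$$\tfrac12\int\langle p,\gamma(x)\rangle_+^2\,d\mu-\langle p,v\rangle.$$

It is measurable in $(x,v)$. It satisfies $|p|\le C|v|$ and $\int\langle p,\gamma(x)\rangle_+\gamma(x)\,d\mu=v$.

Use the control $\langle p,\gamma(\varphi)\rangle_+$ along a segment of unit speed. This steers any $x\in E$ to any $x'\in E$ with norm at most $C|x-x'|$, starting or ending at any prescribed time. In particular $\mathcal V<\infty$. Since $\int\|X_t\|dt\le2\|\chi\|_*$, (9) gives $\mathcal V>0$.

*Claim.* For $\mathcal V'<\mathcal V$, there are $\rho,T>0$ such that no controlled path with $\|\chi\|_*\le\mathcal V'$ has all of the following properties:

- it stays within $\rho$ of $\bar D$;
- it ends within $\rho$ of $\partial D$;
- it starts at $\bar w$ or lasts for time at least $T$.

Choose $\rho$ with $\mathcal V'+2C\rho<\mathcal V$. Take it so small that the closed $\rho$-neighborhood of $\bar D$ lies in $E$ and contains no further critical point.

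Differentiating $F$ along such a path bounds $\int|\nabla F(\varphi)|^2dt$ independently of its duration. For large $T$, the path must therefore visit $B(\bar w,\rho)$. Discard the part before that visit, and attach short controls at both ends. By the triangle inequality, the result steers $\bar w$ to $\partial D$ with norm less than $\mathcal V$. This contradiction proves the claim.

**Step 3: the lower bound.** Fix $0<y<y_*$ and $\mathcal V'\in(\beta y^{1/\beta},\mathcal V)$. Take $\rho$ and $T$ from the claim, and fix a small $\delta$. A *window* consists of $N=\lceil T/\eta\rceil$ consecutive draws, so it meets at most two epochs. Call it *good* if it satisfies (7), with $T+1$ in place of $T$, and contains at most $y\kappa$ large draws.

Choose $\epsilon$ by Lemma 5 with $A>(\alpha-1)y$. There are $L=O(\kappa)$ large data points. The probability of at least $l=\lceil y\kappa\rceil$ large draws in a given window is at most

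$$\binom Nl(L/n)^l\le\Big(\frac{eNL}{ln}\Big)^l\le\Big(\frac C{n\eta}\Big)^l.$$

A window thus fails to be good with probability at most $e^{-(y+o(1))s}$.

We associate a control with a good window. If $I_k$ is large and has type $j\ge1$, put $\chi(t,\gamma)=G_{I_k}\mathbf 1_{S_j}(\gamma)/\mu_j$ for $t\in[k\eta,(k+1)\eta)$. Otherwise put $\chi=0$. Place the time origin at the epoch boundary, or at the start of the window if it contains no boundary.

Let $y_j^\pm\kappa$ and $m_j^\pm$ be the number and the total mass of the large draws of type $j$ on the two sides of the origin. Draws within one epoch are distinct, so (10) gives $m_j^\pm\le\beta\mu_j^{1/\alpha}(y_j^\pm)^{1/\beta}+o(1)$. Consequently,

$$\|\chi\|_*^\beta=\sum_{\pm}\sum_{j\ge1}\mu_j^{1-\beta}(m_j^\pm)^\beta\le\beta^\beta y+o(1)\le(\mathcal V')^\beta.$$

The large draws of type zero have mass at most $C\delta^{1/\alpha}$, and all large draws together have mass at most $C$. Both constants are independent of $\delta$. Averaging within a cell changes a field $g_i$ by at most $\delta G_i$. The left side of (6) is therefore at most $C\delta^{1/\alpha}$ for large $n$. By Lemma 4, SGD stays within $C\delta^{1/(2\alpha)}$ of the controlled path. We choose $\delta$ to make this less than $\rho/2$.

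If $\tau\le N$, apply this construction to the first window, cut at $\tau$. If $\tau>N$, apply it to the window ending at $\tau$. Individual steps are $o(1)$, so in either case a good window would contradict the claim. Hence

$$\mathbb P(\tau\le k)\le(k+1)e^{-(y+o(1))s}.$$

**Step 4: the upper bound.** Fix $y>y_*$. By Step 2, there is a control on some interval $[t_0,t_1]$, with $(\|\chi\|_*/\beta)^\beta<y$, that steers $\bar w$ to a point outside $\bar D$. Extend it by zero.

The flow converges uniformly to $\bar w$, and solutions depend continuously on their initial point. We can therefore choose $\rho>0$ and $T>|t_0|+|t_1|+1$ with the following property. Every solution of (5) started in $\bar D$ at a time before $-T+1$ is at distance at least $\rho$ from $\bar D$ at time $t_1$.

Fix a small $\delta$. For $j\ge1$, define

$$m_j^\pm=\int_{S_j}\chi_\pm\,d\mu,\qquad y_j^\pm=\mu_j\Big(\frac{m_j^\pm}{\beta\mu_j}\Big)^\beta.$$

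Jensen's inequality gives $\sum_{j,\pm}y_j^\pm\le(\|\chi\|_*/\beta)^\beta$.

Consider two consecutive epochs, labeled $-$ and $+$, which meet at time zero. For epoch $\pm$, select the $\lfloor y_j^\pm\kappa\rfloor$ largest points of each type $j\ge1$. By (10), their mass is $m_j^\pm+o(1)$.

Partition $[-T+1,T-1]$ into finitely many intervals $\mathcal J$, with zero as a partition point, such that $\int_{\mathcal J}\int_S\chi\,d\mu\,dt\le\delta$. Since $\eta M_n\to0$, we can assign the selected points to intervals in their own epoch so that $\mathcal J$ receives mass $\int_{\mathcal J}\int_{S_j}\chi\,d\mu\,dt+o(1)$ of type $j$.

Each interval contains order $1/\eta$ steps, while $\kappa=o(1/\eta)$. Reveal the positions of the selected points one at a time. Each falls in its assigned interval with conditional probability at least $c_\delta/(n\eta)$. They all do so with probability at least

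$$\exp\big(-((\|\chi\|_*/\beta)^\beta+o(1))s\big).$$

Condition on such positions. The other draws in $[-T,T]$ form two independent samples without replacement, from sets that omit $O(\kappa)=o(n)$ indices. Lemma 5 controls the small ones. The large ones have expected total mass $O((\epsilon u)^{1-q})=o(1)$. With conditional probability tending to one, these other draws have total mass at most $C$ and contribute at most $2\delta$ to (6).

The selected draws differ from the control, in the sense of (6), by at most $C\delta+\int_{S_0}(\chi_-+\chi_+)\,d\mu+o(1)$. By Hölder's inequality this is at most $C\delta^{1/\alpha}$. For small $\delta$, Lemma 4 therefore forces an exit, from whichever point of $D$ the window starts.

This event depends only on the two permutations, and it has probability at least $e^{-ys}$ for large $n$. Disjoint pairs of epochs are independent, so $\mathbb E\tau\le2ne^{ys}$. Since $\log n=o(s)$, this bound and Step 3 prove the theorem. ∎

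### 7.5 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** The law of large numbers and the equicontinuity of $\bar g$ give A3. For every fixed $\theta>0$, $\frac1n\sum_i\psi(\theta G_i)\to\infty$ almost surely, which gives A4. Conversely, an exponential moment would give $\mathbb E\psi(\theta G)<\theta$ for small $\theta$, and A4 would fail.

Fix $K$, and take $c$ from condition 3. Choose a finite net of $K\times\{|p|=1\}$ with mesh $c/4$ in each variable. For a net point $(x',p')$, let $\mathcal I=\{i:\langle p',g_i(x')\rangle\ge cG_i\}$.

We claim that there are $L$ and $t_0$ such that, with probability at least $1-\epsilon/2$, all these sets satisfy

$$\#\{i\in\mathcal I:LG_i>t\}\ge\#\{i:G_i>t\}\qquad\text{for all }t\ge t_0.\tag{11}$$

For any positive tail function $H$ with empirical version $H_n$, the ratio $H_n(t)/H(t)$ is a martingale in $t$. Its mean is one and its variance is at most $1/(nH(t))$. By the maximal inequalities, outside an event of probability $5/A$,

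$$H_n\le AH\ \text{ everywhere},\qquad H_n\ge H/2\ \text{ wherever }nH\ge A.$$

Apply this, with $A$ large, to the tail $H$ of $G_i$ and to the tails $H'$ of $G_i\mathbf 1_{i\in\mathcal I}$. Conditions 2 and 3 provide $L$ and $t_0$ such that $H'(t/L)\ge2A^2H(t)$ for $t\ge t_0$.

If $H_n(t)>0$, then $nH(t)\ge1/A$, and so $nH'(t/L)\ge A$. It follows that $H_n'(t/L)\ge A^2H(t)\ge H_n(t)$. This proves (11).

Now let $Y_i=\langle p,g_i(x)\rangle$. For the nearest net point, $Y_i\ge cG_i/2$ on $\mathcal I$. By (11),

$$\Psi_n(2LY/c)\ge\frac1{n\theta_n}\sum_{G_i>t_0}\psi(\theta_nG_i)\ge1-\frac{\psi(\theta_nt_0)}{\theta_n}=1-o(1).$$

Convexity gives $\Psi_n(4LY/c)>1$, and hence $h_n(x,p)\ge c/(4L)$.

Finally, suppose that a conclusion of Theorem 1 or 2 failed in probability. We could then choose, along a subsequence, bad datasets inside the high-probability events above. This would contradict the deterministic theorem. ∎

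In the double well of Section 5, take $\mathcal I=\{i:\pm Z_i>0\}$. For lognormal or stretched-exponential tails, $H(t/L)/H(t)\to\infty$ for every $L>1$. Thus (11) holds with any $L>1$, which gives $h_n(\pm1)\to1$.

**Proof of Proposition 2.** Conditions 1 and 2 are immediate. By compactness, $\int\langle p,\gamma(x)\rangle_+d\mu$ is bounded below for $x\in E$ and $|p|=1$. Weak convergence and equicontinuity give a similar bound for $\mathbb E[\langle p,g(x)/G\rangle_+\mid G>t]$ at large $t$. This implies condition 3.

Let $Y$ be $(G_i)_i$ or $(\langle p,g_i(x)\rangle)_i$ with $|p|=1$, and let $Y^*=\max_iY_i$. On events of probability arbitrarily close to one, $M_n\asymp n^{1/\alpha}$. By (11), we also have $Y^*\ge cM_n$ there, for all these $Y$. For fixed $a>0$, set

$$\vartheta=\frac{a\log(n/M_n)}{Y^*},\qquad \Sigma=\frac1{n\vartheta}\sum_i\psi(\vartheta Y_i).$$

If $a>1$, the largest term alone gives $\Sigma\to\infty$.

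Let $a<1$. The indices with $G_i\le\delta M_n$ contribute at most $C\vartheta^{q-1}n^{\delta/c}$, which tends to zero for small $\delta$. With probability tending to one, at most $\log n$ indices remain. Each satisfies $\psi(\vartheta Y_i)\le(n/M_n)^a+C\log n$. Hence $\Sigma\to0$.

Both limits are uniform in $Y$. Taking $Y=(G_i)_i$ gives $\theta_n\sim\log(n/M_n)/M_n$. For general $Y$, the identity $\Psi_n(\vartheta Y/\theta_n)=(\vartheta/\theta_n)\Sigma$ then gives $[Y]_n\sim Y^*/M_n$. ∎

### 7.6 Technical Results

**Proof of Lemma 1.** For $a\in(0,1)$ and $\delta>0$,

$$\psi(at)\le\delta\psi(t)+C_{a,\delta}|t|^q\qquad(t\in\mathbb R).$$

Indeed, $\psi(at)/\psi(t)\to0$ as $t\to+\infty$, and $\psi(at)\le C|t|^q$ on every half-line $(-\infty,t_0]$. By A3 and A4, it follows that

$$\Psi_n(aY)\le\delta\Psi_n(Y)+O(\theta^{q-1})=\delta\Psi_n(Y)+o(1).$$

If $[Y]_n\le a=1-\epsilon$, apply this to $Y/a$ to get $\Psi_n(Y)\le\delta+o(1)$. If $[Y]_n\ge1/a=1+\epsilon$, the left side is at least one, so $\Psi_n(Y)\ge(1-o(1))/\delta$. Let $\delta\to0$. ∎

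**Proof of Lemma 2.** The function $V=Q(z,\cdot)$ is Lipschitz. Traversing a short segment arbitrarily fast gives $V(x+tv)-V(x)\le t|v|_x+o(t)$. Also, $V$ does not increase along the gradient flow. Hence, almost everywhere in $K$,

$$h(x,\nabla V)\le1,\qquad\langle\nabla V,\nabla F\rangle\ge0.$$

Let $V_\rho$ be a mollification of $V$ at scale $\rho$. By (2) and sublinearity, $h(x,\nabla V_\rho)\le1+C\rho$ and $\langle\nabla V_\rho,\nabla F\rangle\ge-C\rho$ on $K'$.

Put $c_0=(2+2\sup_K|\nabla F|)^{-1}$ and $U=(1-\epsilon)V_\rho+\epsilon c_0F$. Take $\epsilon$ small, and then $\rho$ much smaller. Then, on $K'$, we have $|U-V|\le r$ and

$$h(x,\nabla U)\le1-\epsilon/4,\qquad\langle\nabla U,\nabla F\rangle\ge\epsilon c_0|\nabla F|^2-C\rho.$$

For small $\rho$, the last expression exceeds $-\delta/2$ everywhere on $K'$. It also exceeds a positive constant at distance at least $r$ from the critical points in $K'$.

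Since steps are $o(1)$, Taylor's formula gives a sequence $\epsilon_n\to0$ such that

$$U(W^1)-U(x)\le\frac\eta b\sum_{i\in\Omega_0}\big(-\langle\nabla U,\nabla F\rangle(x)+C\epsilon_n+Y_i\big),$$

where $Y_i=\langle\nabla U(x),g_i(x)\rangle+\epsilon_nG_i$. For large $n$, $[Y]_n\le1-\epsilon/8$. Lemma 1 and A3 give

$$\frac1n\sum_ie^{\theta Y_i}=1+\frac\theta n\sum_iY_i+\theta\Psi_n(Y)=1+o(\theta).$$

The $b$ draws are independent, and $b\theta=s\eta$. Therefore, uniformly on $K'$,

$$\log\mathbb E_xe^{s(U(W^1)-U(x))}\le s\eta\big(-\langle\nabla U,\nabla F\rangle(x)+o(1)\big).$$

Both assertions follow. ∎

**Proof of Lemma 3.** We first construct a tilted sampling law with a prescribed mean. Define

$$\Lambda(x,p)=\frac1\theta\log\frac1n\sum_ie^{\theta\langle p,g_i(x)\rangle}=\frac1\theta\log\Big(1+\theta\langle p,\bar g(x)\rangle+\theta\Psi_n\big((\langle p,g_i(x)\rangle)_i\big)\Big).$$

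Fix $\epsilon>0$. By Lemma 1, $\Lambda\to\infty$ uniformly on the compact set $\{(x,p):x\in K,\ h(x,p)=1+\epsilon\}$.

Let $v$ range over a bounded set, and let $n$ be large. The concave function $p\mapsto\langle p,v\rangle-\Lambda(x,p)$ vanishes at zero and is negative where $h(x,p)=1+\epsilon$. It therefore has a maximizer $p$ with $h(x,p)<1+\epsilon$.

The probability weights $\omega_i\propto e^{\theta\langle p,g_i(x)\rangle}$ then satisfy $\sum_i\omega_ig_i(x)=v$. By Jensen's inequality, $\Lambda(x,p)\ge\langle p,\bar g(x)\rangle=o(1)$. Their relative entropy with respect to the uniform law thus satisfies

$$\mathrm{KL}(\omega)=\theta\big(\langle p,v\rangle-\Lambda(x,p)\big)\le\theta\big((1+\epsilon)|v|_x+o(1)\big).\tag{12}$$

The entropy inequality gives

$$\theta\sum_i\omega_iG_i\le\mathrm{KL}(\omega)+\log\frac1n\sum_ie^{\theta G_i}\le C\theta.$$

Hence $\sum_i\omega_iG_i^2\le CM_n$.

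Let $v_k$ be the average of $\dot\varphi+\nabla F(\varphi)$ over $[k\eta,(k+1)\eta]$. We may take $\delta$ so small that the $\delta$-tube around $\varphi$ lies in $K$. Define a law $\mathbb Q$ by drawing the batch at step $k$ from the weights associated with $(W^k,v_k)$. After the iterates leave the tube, draw uniformly.

Up to that time, the sum of the terms $\frac\eta b\sum_{i\in\Omega_k}(g_i(W^k)-v_k)$ is a $\mathbb Q$-martingale. Its total variance is at most $CT\eta M_n\to0$. Doob's and Gronwall's inequalities show that the tube event $\mathcal E$ satisfies $\mathbb Q(\mathcal E)\to1$.

By (2) and A5, $|v|_x\le(1+C|x-y|)|v|_y$ on $K$. The chain rule for entropy, (12) and convexity now give

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le s\Big((1+\epsilon)(1+C\delta)\int_0^T|\dot\varphi+\nabla F(\varphi)|_\varphi\,dt+o(1)\Big).$$

Finally, $\mathbb Q(\mathcal E)\log(1/\mathbb P(\mathcal E))\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2$, and $s\to\infty$. The event $\mathcal E$ shrinks with $\delta$, so we may let $\epsilon,\delta\to0$. ∎

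**Proof of Lemma 4.** Put $a_k=\eta(g_{I_k}-\nabla F)$ and $\tilde X_t=X_t-\nabla F$. Their total norms are at most $A'=A+T\|\nabla F\|$, and they satisfy (6) with $C\delta$ in place of $\delta$. The error $e_k=W^k-\varphi(k\eta)$ obeys

$$|e_k|\le\sum_{j<k}\|a_j\|\,|e_j|+\Big|\sum_{j<k}a_j(\varphi(j\eta))-\int_0^{k\eta}\tilde X_t(\varphi(t))\,dt\Big|.$$

The path $\varphi$ has length at most $A'$. Split $[0,k\eta)$ into at most $A'/\sqrt\delta+1$ intervals, on each of which its length is at most $\sqrt\delta$.

Freezing $\varphi$ on each interval changes the last term by at most $2A'\sqrt\delta$. After freezing, each interval contributes at most $2C\delta$. The last term is therefore $O(\sqrt\delta)$. The discrete Gronwall inequality multiplies this bound by at most $e^{A'}$. ∎

**Proof of Lemma 5.** Let $Y$ satisfy $|Y_i|\le G_i\mathbf 1_{\{G_i\le\epsilon u\}}$, and let $\bar y\ge0$ bound its mean over each sampling set. Put $\vartheta=A'(\log u)/u$, and suppose that $A'\epsilon<q-1$. The mean of $e^{\vartheta Y}$ over each sampling set is at most

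$$1+\vartheta\bar y+C\vartheta^qu^{A'\epsilon}=1+\vartheta(\bar y+o(1)).$$

Apply Hoeffding's comparison within each block, and then Markov's inequality. For $\delta'>0$, $l\le T/\eta$ and large $n$,

$$\mathbb P\Big(\eta\sum_{k<l}Y_{I_k}>T\bar y+\delta'\Big)\le e^{-\vartheta\delta'/(2\eta)}=u^{-A'\delta'/(2\eta u)}.$$

Take $\delta'=\min\{1,\delta/(4\sqrt d)\}$. We first apply this bound to the truncated $G_i$, with $\bar y=C_0$. This gives the first inequality in (7).

We then apply it to each signed coordinate of the truncated $g_i(x)$, for $x$ in a finite net of $E$ with mesh $\delta/(2C_0T+2)$. Here $\bar y=o(1)$. Indeed, $\bar g\to0$, and by A3 the large and the omitted indices contribute $o(1)$ to the mean. The first inequality in (7) bounds the Lipschitz constants of the partial sums, so the second extends from the net to $E$.

There are at most $C/\eta\le Cu^{2/(\eta u)}$ events in the union bound. It suffices to choose $A'=2(A+3)/\delta'$ and $\epsilon<(q-1)/A'$. ∎
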